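\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\jit}{jit}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Optimality of pulse-width modulation for two-mode hybrid-input regulation with a small dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve a regulation problem for hybrid-input systems, where one input is continuous and unconstrained, while the other takes two values and must wait a time $\tau$ between switches. The criterion is the long-run average of a quadratic cost. We treat linear plants without invariant zeros on the imaginary axis, and smooth, Lipschitz, exponentially minimum-phase nonlinear plants in normal form. For each such plant and all sufficiently small $\tau$, ordinary pulse-width modulation is exactly optimal among periodic patterns with any number of pulses. Aperiodic patterns do no better in the nonlinear case, nor in the linear case under the usual linear-quadratic assumptions. The optimal cost is asymptotic to an explicit constant times $\tau^{2r}$, where $r$ is a relative degree that the continuous input can raise. The results follow from a sharp inequality for binary signals, proved with Blaschke products: equalizing the pulses and the gaps lowers the ripple for every completely monotone frequency weight, at every duty cycle.
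\end{abstract}

\section{Introduction}
We study systems driven jointly by a continuous input and by a discrete mode that has a minimum dwell time. Lal, Mor\u{a}rescu, Daafouz and Bu\c{s}oniu \cite{lal} give optimistic planning algorithms for such systems, which approach the constrained optimum by searching a tree of input sequences. They note that the constraint may cost performance. How much it costs, and what the constrained optimum looks like, are left open. Both questions are most pressing when the set point can only be held by alternating between modes, as in a power converter or a coarsely quantized actuator. The dwell time then forces a permanent ripple, and every arrangement of pulses is a candidate for making it smallest.

Rounding methods bound the finite-horizon loss by a multiple of the dwell time \cite{sager,zeile}, and higher-order approximation by piecewise constant inputs is possible under additional structure \cite{veliov}. Lyapunov designs give practical stability under a dwell time \cite{albea,cinto}. These results are upper bounds and do not identify the optimum. Pulse patterns with a fixed number of switches are also optimized numerically \cite{buja}.

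The closest exact results come from the theory of stripe formation. Equal spacing is optimal for the energy that, in our terms, is the ripple of one integrator \cite{muller,renwei,franklieb}. Reflection positivity treats mixtures of first-order lags \cite{gll,daneri}. All these frequency weights decay at most as fast as $\omega^{-2}$, so they exclude relative degree two, and hence a pendulum or an LC filter. Equally spaced \emph{points} are optimal for much more general interactions \cite{cohn}, but pulses also have widths to be chosen.

Our first contribution (C1) is an inequality for periodic binary signals. Replace every on-time by the mean on-time and every off-time by the mean off-time. The ripple then decreases for every completely monotone weight, including all powers $\omega^{-s}$, $s>0$, and the decrease controls how irregular the signal was (Theorem \ref{th:ineq}). No smallness assumption is needed. The proof uses two classical tools: the representation of step functions by Blaschke products \cite{akhiezer,courtney}, and the counting-function formula from the theory of composition operators \cite{shapiro}. To our knowledge the inequality is new.

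The second contribution (C2) solves the two-mode, average-cost linear-quadratic problem for small dwell time $\tau$, in any dimension, when there are no invariant zeros on the imaginary axis (Theorem \ref{th:lin}). Every optimal periodic mode signal is a pulse-width modulation (PWM), and the optimal cost is an explicit minimum over one scalar.

Finally, (C3) PWM is also exactly optimal, for small $\tau$, for two-mode nonlinear minimum-phase plants in normal form (Theorem \ref{th:non}). These plants may be open-loop unstable. In both classes we obtain the order and the leading constant of the loss due to the dwell time.

Section \ref{sec:pre} states the problem and Section \ref{sec:pwm} constructs the candidate solution. Section \ref{sec:ana} proves its optimality, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Time is continuous. The input consists of a locally square-integrable vector $c(t)$, which may be absent, and a mode $d(t)\in\{0,1\}$. A \emph{run} is a maximal interval on which $d$ is constant. A \emph{process} is an input together with a corresponding state trajectory, and it is \emph{admissible} if every run has length at least $\tau$. A dwell time of $\Delta$ steps at sampling period $T_s$, as in \cite{lal}, corresponds to $\tau=\Delta T_s$, so our lower bounds also apply to sampled controllers.

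For a running cost $\rho\ge0$, the average cost of a process is
\[
J=\liminf_{T\to\infty}\frac1T\int_0^T\rho\,dt.
\]
Let $J_\tau^*$ be the infimum of $J$ over admissible periodic processes, with any period and any number of switches per period. The letters $k$ and $C$ denote positive constants that may change from line to line. They may depend on the plant, but not on $\tau$ or on the process.

We consider two classes of plants. The first is linear:
\begin{equation}\label{eq:lin}
\dot x=Ax+Bc+b(d-\alpha_0),\quad \rho=x^TQx+c^TRc.
\end{equation}

\begin{assumption}\label{as:lin}
(i) $Q,R\succeq0$ and $0<\alpha_0<1$.
(ii) For every real $\omega$, the only complex solution of
$(\ii\omega I-A)\xi=B\upsilon+b\delta$, $Q\xi=0$, $R\upsilon=0$ is $(\xi,\upsilon,\delta)=0$.
\end{assumption}

By (i), the fractional mode $d=\alpha_0$ would give zero cost, so $J_\tau^*$ is the whole loss. Condition (ii) excludes invariant zeros on the imaginary axis.

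The second class is nonlinear. With $x=(y,\dot y,\dots,y^{(r-1)})$, $r\ge1$, and an internal state $\eta$ that may be absent,
\begin{equation}\label{eq:non}
\begin{gathered}
y^{(r)}=f_d(x,\eta)+B_d(x,\eta)c,\qquad \dot\eta=q(x,\eta),\\
\rho=y^2+|c|^2 .
\end{gathered}
\end{equation}

\begin{assumption}\label{as:non}
(i) $f_d$, $B_d$, $q$ are smooth and globally Lipschitz, and $B_d$ is bounded.
(ii) $f_0(0,0)<0<f_1(0,0)$.
(iii) $q(0,0)=0$ and $\eta^Tq(0,\eta)\le-a|\eta|^2$ for some $a>0$ and all $\eta$.
\end{assumption}

By (ii), the two modes push the output in opposite directions at the set point. Condition (iii) makes the zero dynamics exponentially stable. For this class we define $\kappa>0$ and $\alpha_0\in(0,1)$ by $f_d(0,0)=\sqrt\kappa\,(d-\alpha_0)$.

Let $d$ have period $T$ and Fourier coefficients $\hat d_n$ at the frequencies $\omega_n=2\pi n/T$. Its \emph{duty cycle} is $\alpha=\hat d_0$. Its \emph{ripple} for a weight $g$ on $(0,\infty)$ is
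\[
\cR_g(d)=2\sum_{n\ge1}g(\omega_n)|\hat d_n|^2 .
\]
For a linear plant, the relevant weight is the cost that remains once the continuous input has compensated as well as it can:
\begin{equation}\label{eq:Pi}
\Pi(\omega)=\min_{(\ii\omega I-A)\xi=B\upsilon+b}\ \xi^*Q\xi+\upsilon^*R\upsilon .
\end{equation}
We set $\min\emptyset=\infty$ and $\infty\cdot0=0$. The next reduction is standard in periodic control, cf.\ \cite{bittanti}.

\begin{lemma}\label{le:pi}
Under Assumption \ref{as:lin}, the infimum of $J$ over periodic processes with a given mode signal $d$ is
\[
V(d)=\Pi(0)(\alpha-\alpha_0)^2+\cR_\Pi(d).
\]
For large $\omega$ the function $\Pi$ is rational, and there are an integer $r\ge1$ and $\kappa>0$ such that
\begin{equation}\label{eq:asym}
\begin{aligned}
\Pi(\omega)&=\kappa\omega^{-2r}\big(1+O(\omega^{-2})\big)&&\text{as }\omega\to\infty,\\
\Pi(\omega)&\ge k(1+\omega)^{-2r}&&\text{for }\omega\ge0 .
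\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Parseval's identity gives $J\ge V(d)$. If $V(d)<\infty$, use the minimizers of \eqref{eq:Pi} for $|n|\le n_0$ and no continuous input at the higher harmonics. The cost tends to $V(d)$ as $n_0\to\infty$.

By (ii) and compactness, $\Pi$ is bounded away from zero on bounded intervals. For large $\omega$ we can eliminate $\xi$, and $\Pi$ becomes a Schur complement of a positive definite matrix with entries rational in $\omega$. It is even because the data are real, and it is $O(\omega^{-2})$, as the choice $\upsilon=0$ shows. This gives \eqref{eq:asym}.
\end{proof}

\section{PWM with a dwell-time constraint}\label{sec:pwm}
A \emph{PWM signal} is a periodic mode signal with one on-run and one off-run per period. Take any nonconstant $T$-periodic $d$, with $N$ on-runs per period and successive run lengths $\ell_1,\dots,\ell_{2N}$. Its \emph{switching frequency} is $\Omega=2\pi N/T$. We simplify it in three stages.

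\noindent\textit{(a) Equalization:} Replace $\ell_j$ by $\bar\ell_j$, equal to $\alpha T/N$ for an on-run and $(1-\alpha)T/N$ for an off-run. The result $\bar d$ is a PWM signal with the same $\alpha$ and $\Omega$, and it is admissible whenever $d$ is. Its ripple is
\begin{equation}\label{eq:pwm}
\cR_g(\bar d)=2\sum_{j\ge1}g(j\Omega)\,a_j^2,\qquad a_j=\frac{\sin\pi j\alpha}{\pi j}.
\end{equation}
We measure the change by the \emph{jitter}
\[
\jit(d)=\frac1T\sum_{j=1}^{2N}\frac{(\ell_j-\bar\ell_j)^2}{\ell_j+\bar\ell_j}.
\]
It is invariant under time scaling and vanishes only for PWM.

\noindent\textit{(b) Period selection:} Shrink the period until the shorter run has length $\tau$. With $\beta(\alpha)=\min(\alpha,1-\alpha)$, this gives $\Omega=2\pi\beta(\alpha)/\tau$. For $g=\omega^{-2r}$, the ripple \eqref{eq:pwm} becomes $E_r(\alpha)\tau^{2r}$. The Fourier series of the Bernoulli polynomials $\mathsf B_n$ gives
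\begin{equation}\label{eq:Er}
E_r(\alpha)=\frac{2\,|\mathsf B_{2r+2}(\alpha)-\mathsf B_{2r+2}(0)|}{(2r+2)!\;\beta(\alpha)^{2r}}.
\end{equation}
For instance, $E_1(1/2)=1/48$ and $E_2(1/2)=1/480$.

\noindent\textit{(c) Continuous input:} Optimize $c$ for this mode signal. For a linear plant, Lemma \ref{le:pi} gives the cost
\begin{multline}\label{eq:Vtau}
V_\tau(\alpha)=\Pi(0)(\alpha-\alpha_0)^2\\
+2\sum_{j\ge1}\frac{\sin^2\pi j\alpha}{\pi^2j^2}\,\Pi\Big(\frac{2\pi j\beta(\alpha)}{\tau}\Big).
\end{multline}

\noindent\textit{Example:} Let $\tau=1$, with on-times $1,3$ and off-times $2,6$. Then $\alpha=1/3$ and the jitter is $2/15$. Stage (a) gives on-time $2$ and off-time $4$, and stage (b) gives $1$ and $2$.

\section{Analysis}\label{sec:ana}
The main difficulty is to show that stage (a) cannot increase the cost. For relative degree two or more, the ripple left by one pulse can be partly cancelled by several later ones, so irregular patterns might be expected to help. We first rule this out for a family of weights, with a margin proportional to the jitter. The margin then absorbs the differences between these weights and the actual plant.

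\subsection{The equalization inequality}
\begin{theorem}\label{th:ineq}
Let $g(\omega)=\int_{(0,\infty)}e^{-s\omega}\,\mathfrak m(ds)$ be finite for $\omega>0$, with $\mathfrak m$ a positive measure. Every nonconstant periodic binary signal $d$ with finitely many switches per period satisfies
\[
\cR_g(d)-\cR_g(\bar d)\ge\frac{\sin^2\pi\alpha}{8\pi^2}\,\jit(d)\int\frac{(s\Omega)^2e^{-s\Omega}}{2+s\Omega}\,\mathfrak m(ds).
\]
\end{theorem}
\begin{proof}
It suffices to treat $g=e^{-s\omega}$. Put $u=s\Omega$, and let $\avg$ denote the mean over an angle $\theta\in[0,2\pi]$.

\emph{Step 1: $d$ is one pulse composed with a Blaschke product.}
Map time to the unit circle by $t\mapsto e^{2\pi\ii t/T}$, and let the $l$th on-run go from $p_l$ to $q_l$. For $|z|<1$,
\[
H(z):=\sum_{n\ge1}\hat d_nz^n=\frac1{2\pi\ii}\sum_{l=1}^N\log\frac{1-\bar q_lz}{1-\bar p_lz}.
\]
The harmonic extension of $d$ is $\alpha+2\operatorname{Re}H$, and it takes values in $(0,1)$. Hence
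\[
P(z):=e^{\ii\pi(\alpha+2H(z))}=e^{\ii\pi\alpha}\prod_{l=1}^N\frac{1-\bar q_lz}{1-\bar p_lz}
\]
is rational of degree $N$, maps the disc into the upper half-plane, and is real or infinite on the circle.

For the single pulse from $e^{-\ii\pi\alpha}$ to $e^{\ii\pi\alpha}$, the function $H$ is $F(w)=\sum_{j\ge1}a_jw^j$, and $P$ is a M\"obius map $P_1$ of the disc onto the upper half-plane. Thus $\Theta=P_1^{-1}\circ P$ is a Blaschke product of degree $N$, with
\[
\Theta(0)=0,\qquad H=F\circ\Theta .
\]
Write $\Theta(e^{\ii\theta})=e^{\ii\phi(\theta)}$, where $\phi$ is strictly increasing. We have $\Theta=e^{-\ii\pi\alpha}$ exactly at the $p_l$, and $\Theta=e^{\ii\pi\alpha}$ exactly at the $q_l$. So $\phi$ grows by $2\pi\alpha$ on each on-run and by $2\pi(1-\alpha)$ on each off-run. In other words,
\begin{equation}\label{eq:mean}
\text{the mean of $\phi'/N$ over run $j$ is }\ \bar\ell_j/\ell_j .
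\end{equation}

\emph{Step 2: comparison with $z^N$.}
Define $\varrho\in(0,1)$ by $\varrho^{2N}=e^{-u}$. Let $G$ be analytic in the disc, with $G(0)=0$. Green's formula and the substitution $w=\Theta(z)$ give (see \cite{shapiro})
\begin{multline}\label{eq:count}
\avg|G(\Theta(\varrho e^{\ii\theta}))|^2\\
=\frac2\pi\int_{|w|<1}|G'(w)|^2\sum_{\Theta(z)=w}\log^+\frac{\varrho}{|z|}\;dA(w),
\end{multline}
where $dA$ is area. The $N$ solutions $z_l$ of $\Theta(z)=w$ are the zeros of the Blaschke product $(\Theta-w)/(1-\bar w\Theta)$, whose value at $0$ is $-w$. Therefore $\prod_l|z_l|=|w|$, and
\[
D(w):=\sum_{l=1}^N\log^+\frac{\varrho}{|z_l|}-\log^+\frac{\varrho^N}{|w|}\ \ge0 .
\]
The subtracted term is the sum in \eqref{eq:count} when $\Theta$ is replaced by $z^N$. Applying \eqref{eq:count} to $G=F$ and to $G(w)=w$, we obtain
\begin{align*}
\tfrac12\big(\cR_g(d)-\cR_g(\bar d)\big)&=\tfrac2\pi\textstyle\int|F'|^2D\,dA,\\
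\avg|\Theta(\varrho e^{\ii\theta})|^2-e^{-u}&=\tfrac2\pi\textstyle\int D\,dA .
\end{align*}
Now $\pi F'(w)=\sin\pi\alpha/(1-2w\cos\pi\alpha+w^2)$ has modulus at least $\frac14\sin\pi\alpha$. Hence
\begin{equation}\label{eq:step2}
\cR_g(d)-\cR_g(\bar d)\ge\frac{\sin^2\pi\alpha}{8\pi^2}\big(\avg|\Theta(\varrho e^{\ii\theta})|^2-e^{-u}\big).
\end{equation}

\emph{Step 3: the jitter.}
The function $\log|\Theta|$ is subharmonic and vanishes on the unit circle. In the annulus $\varrho<|z|<1$, the inner circle has harmonic measure $\lambda$ at any point of modulus $\varrho^\lambda$. By rotation invariance, there is a probability measure $\nu_\lambda$ such that, for all $\theta$,
\[
\tfrac2\lambda\log|\Theta(\varrho^\lambda e^{\ii\theta})|\le\int\log|\Theta(\varrho e^{\ii(\theta+\theta')})|^2\,\nu_\lambda(d\theta').
\]
Exponentiate, use Jensen's inequality, and average over $\theta$. As $\lambda\downarrow0$, the left side above tends uniformly to $2\phi'\log\varrho=-u\phi'/N$, by the Cauchy--Riemann equations. Using \eqref{eq:mean} and Jensen's inequality on each run,
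\[
\avg|\Theta(\varrho e^{\ii\theta})|^2\ge\avg e^{-u\phi'/N}\ge\frac1T\sum_j\ell_je^{-u\bar\ell_j/\ell_j}.
\]
Put $x_j=u(\bar\ell_j-\ell_j)/\ell_j$, so that $\sum_j\ell_jx_j=0$. Since $e^{-x}-1+x\ge x^2/(2+|x|)$ for real $x$, the bracket in \eqref{eq:step2} is at least
\[
\frac{e^{-u}}T\sum_j\frac{u^2(\bar\ell_j-\ell_j)^2}{2\ell_j+u|\bar\ell_j-\ell_j|}\ge\frac{u^2e^{-u}}{2+u}\jit(d).\qedhere
\]
\end{proof}

The theorem covers $g=(\omega+\varepsilon)^{-p}$ for all $p>0$ and $\varepsilon\ge0$, with $\mathfrak m(ds)$ proportional to $s^{p-1}e^{-\varepsilon s}ds$. This already solves the integrator chain $y^{(r)}=\sqrt\kappa(d-\alpha_0)$ with $\rho=y^2$. Its periodic processes have $\alpha=\alpha_0$, so PWM is optimal and $J^*_\tau=\kappa E_r(\alpha_0)\tau^{2r}$ for \emph{every} $\tau>0$.

\subsection{Linear plants}
The weight $\Pi$ is usually not completely monotone, and it may have resonance peaks. The next lemma controls a smooth change of weight by the jitter.

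\begin{lemma}\label{le:smooth}
Let $d$ have $\Omega=1$ and all runs of length at least $\sigma>0$. Let $\psi\in C^4[0,\infty)$ be real, vanish on $[0,1/4]$, and satisfy $|\psi^{(l)}(\omega)|\le\varepsilon(1+\omega)^{-2}$ for $0\le l\le4$. Then
\[
|\cR_\psi(d)-\cR_\psi(\bar d)|\le C_\sigma\,\varepsilon\jit(d),
\]
where $C_\sigma$ depends only on $\sigma$.
\end{lemma}
\begin{proof}
Let $U(t)=\frac1{2\pi}\int_{\mathbb R}\psi(|\omega|)\omega^{-2}e^{\ii\omega t}d\omega$. Integration by parts bounds $|U|$, $|U'|$ and $|U''|$ by $C\varepsilon(1+|t|)^{-4}$. Let $t_j$, $j\in\mathbb Z$, be the switching times, with $t_{j+1}-t_j=\ell_j$. Since $\ii\omega_n\hat d_n=\pm T^{-1}\sum_{j=1}^{2N}(-1)^je^{-\ii\omega_nt_j}$, Poisson summation gives
\[
\cR_\psi(d)=\frac1T\sum_{j=1}^{2N}\Big(U(0)+2\sum_{m\ge1}(-1)^mU(t_{j+m}-t_j)\Big).
\]
The same holds for $\bar d$, with switching times $\bar t_j$.

Expand $U(t_{j+m}-t_j)$ about $\bar t_{j+m}-\bar t_j$. The increment is $\delta_{jm}=\sum_{l=j}^{j+m-1}(\ell_l-\bar\ell_l)$. The base point depends only on $m$ and the parity of $j$, and $\delta_{jm}$ sums to zero over the $j$ of either parity. So the linear terms cancel.

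Both arguments of $U$ are at least $\sigma m$. The remainder is therefore at most $C_\sigma\varepsilon m^{-4}h(\delta_{jm})$, where $h(x)=x^2/(1+|x|)$. The function $h$ is convex and $h(mx)\le m^2h(x)$, so
\[
\sum_{j=1}^{2N}h(\delta_{jm})\le m^2\sum_{j=1}^{2N}h(\ell_j-\bar\ell_j)\le4\pi m^2\,T\jit(d).
\]
The last step uses $\ell_j+\bar\ell_j\le|\ell_j-\bar\ell_j|+4\pi$. Summing over $m$ finishes the proof.
\end{proof}

\begin{theorem}\label{th:lin}
Under Assumption \ref{as:lin}, there is $\tau_0>0$ such that the following hold for plant \eqref{eq:lin} and $0<\tau\le\tau_0$.

(i) $J^*_\tau=\min_{0<\alpha<1}V_\tau(\alpha)$. An admissible periodic mode signal has $V(d)=J^*_\tau$ if and only if it is a PWM signal whose shorter run has length $\tau$ and whose duty cycle minimizes $V_\tau$.

(ii) $J^*_\tau=\kappa E_r(\alpha_0)\tau^{2r}(1+O(\tau^2))$, with $\kappa,r$ from \eqref{eq:asym}.

(iii) If also $R\succ0$, $(A,B)$ is stabilizable and $(Q,A)$ is detectable, then every admissible process, periodic or not, has $J\ge J^*_\tau$.
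\end{theorem}
\begin{proof}
Each $V_\tau(\alpha)$ is the cost of an admissible signal, and $V_\tau(\alpha_0)\le C\tau^{2r}$. So we only need to consider admissible $d$ with $V(d)\le C\tau^{2r}$. These satisfy $|\alpha-\alpha_0|\le C\tau^r$. By \eqref{eq:asym} and Theorem \ref{th:ineq} for $(1+\omega)^{-2r}$, we also have $V(d)\ge k(1+\Omega)^{-2r}$. Hence, for small $\tau$, $\Omega\tau\ge\sigma$ with a fixed $\sigma>0$.

Rescale time so that the switching frequency is $1$. All runs now have length at least $\sigma$. Up to a positive factor, the weight becomes $g(\omega)=\Omega^{2r}\Pi(\Omega\omega)/\kappa$. Let $g_\varepsilon=(\omega+\varepsilon)^{-2r}$ with $0<\varepsilon\le1$.

We claim that $g\ge g_\varepsilon$ on $(0,1/2]$ once $\Omega$ is large, depending on $\varepsilon$. For $\omega\le\omega'$, \eqref{eq:asym} gives $g\ge k(\omega'+1/\Omega)^{-2r}$, which exceeds $\varepsilon^{-2r}$ if $\omega'$ and $1/\Omega$ are small. On $[\omega',1/2]$, $g$ converges uniformly to $\omega^{-2r}>g_\varepsilon$. This proves the claim.

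Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Put $\psi=\chi\,(g-g_\varepsilon)$. Then $g\ge g_\varepsilon+\psi$, with equality at every harmonic of $\bar d$. By the expansion of the rational function $\Pi$ at infinity,
\[
|\psi^{(l)}(\omega)|\le C(\varepsilon+\Omega^{-2})(1+\omega)^{-2},\qquad l\le4 .
\]
Theorem \ref{th:ineq} for $g_\varepsilon$ and Lemma \ref{le:smooth} for $\psi$ give
\[
\cR_g(d)-\cR_g(\bar d)\ge\big(k-C(\varepsilon+\Omega^{-2})\big)\jit(d),
\]
with $k$ and $C$ independent of $\varepsilon$. Choose $\varepsilon$ small and then $\tau_0$ small. It follows that $V(d)\ge V(\bar d)$, with equality only for PWM.

In the original time scale, admissibility gives $\Omega\le2\pi\beta(\alpha)/\tau$. Since $\Pi$ is strictly decreasing at high frequencies, $V(\bar d)\ge V_\tau(\alpha)$, with equality only if $\Omega=2\pi\beta(\alpha)/\tau$. The series in \eqref{eq:Vtau} is continuous near $\alpha_0$, so the minimum exists. This proves (i).

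Near $\alpha_0$ that series equals $\kappa\tau^{2r}(E_r(\alpha)+O(\tau^2))$, and $E_r$ is Lipschitz. Moving $\alpha$ away from $\alpha_0$ therefore gains at most $O(\tau^{4r}+\tau^{2r+2})$, which proves (ii).

For (iii), take a process with $J<\infty$, and horizons $T\to\infty$ realizing the lower limit. Detectability and $R\succ0$ give $\int_0^T|x|^2=O(T)$. So $|x(T')|=O(T^{1/4})$ at some $T'\in[T-\sqrt T,T]$. From $T'$, with $c=0$, hold the current mode for time $\tau$ and then the initial mode for time $\tau$. The periodic extension of this mode signal is admissible.

Let $A+BK$ be Hurwitz. Add to $(x,c)$ the pair $(\xi,K\xi)$, where $\dot\xi=(A+BK)\xi$ and $\xi(0)$ is chosen to make the state periodic. Then $\|\xi\|_{L^2}=O(T^{1/4})$, so the resulting periodic process costs at most $J+o(1)$.
\end{proof}

The optimal continuous input has the harmonics $\upsilon(\omega_n)\hat d_n$, $n\ne0$, where $\upsilon$ is the minimizer in \eqref{eq:Pi}. It is square-integrable whenever $\upsilon$ is bounded at infinity, in particular when $R\succ0$.

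\subsection{Nonlinear plants}
On the time scale $\tau$, plant \eqref{eq:non} is close to an integrator chain. Closeness alone would give only asymptotic optimality. To obtain exact optimality, we turn the jitter margin into a strict dissipation inequality, in the spirit of \cite{willems,mullergrune}.

\begin{theorem}\label{th:non}
Under Assumption \ref{as:non}, there is $\tau_0>0$ such that the following hold for plant \eqref{eq:non} and $0<\tau\le\tau_0$.

(i) Up to time shifts, exactly one admissible periodic process attains $J^*_\tau$. Its mode signal is PWM, and its shorter run has length $\tau$.

(ii) $J^*_\tau=\kappa E_r(\alpha_0)\tau^{2r}(1+O(\tau))$.

(iii) Every admissible process satisfies, for all $T>0$,
\begin{equation}\label{eq:finite}
\int_0^T\rho\,dt\ge J^*_\tau\,(T-C\tau)-C\tau^{2r-2}|\eta(0)|^2 .
\end{equation}
In particular, $J\ge J_\tau^*$.
\end{theorem}
\begin{proof}
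\emph{Step 1: rescaling.}
Measure time in units of $\tau$, and put $y=\tau^rY$, $c=\tau^rv$, $\eta=\tau\zeta$. Let $X=(Y,\dots,Y^{(r-1)})$ and $D_\tau=\operatorname{diag}(\tau^r,\dots,\tau)$. The dwell time is now $1$, the cost is $\tau^{2r}(Y^2+|v|^2)$, and
\begin{gather*}
Y^{(r)}=f_d(D_\tau X,\tau\zeta)+\tau^rB_d(D_\tau X,\tau\zeta)v,\\
\zeta'=\tau q_\tau,\qquad q_\tau:=q(D_\tau X,\tau\zeta)/\tau .
\end{gather*}
These equations are smooth through $\tau=0$. There $Y^{(r)}=\sqrt\kappa(d-\alpha_0)$ and $q_0=q_{x_r}X_r+q_\eta\zeta$, with derivatives taken at the origin.

A \emph{cycle} is an on-run followed by an off-run. Write $\ell=(\ell^1,\ell^0)$ for their lengths and $T_\ell=\ell^1+\ell^0$. A cycle is described by $z=(X,\ell)$ and $w=(z,\zeta,v)$, where $X,\zeta$ are initial values. We regard $v$ as an element of $L^2[0,2]$ by rescaling each run to unit length, preserving the $L^2$ norm. We call $w$ admissible if $\ell^1,\ell^0\ge1$.

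Let $\Phi_\tau(w)$ be the final value of $X$. For a small $\nu>0$ fixed below, define the integrals over the cycle
\[
\Psi_\tau(w)=\int q_\tau,\qquad L_\tau(w)=\int\big(Y^2+|v|^2-\nu\zeta^Tq_\tau\big).
\]
The added term is a total derivative when $\tau>0$. The equations are affine in $v$, so $\Phi_\tau,\Psi_\tau,L_\tau$ are smooth in $(\tau,w)$. By Gronwall's inequality they converge uniformly on bounded admissible sets as $\tau\to0$.

An \emph{orbit} is a sequence $w_j$ with $X_{j+1}=\Phi_\tau(w_j)$; the $\zeta_j$ are left free. The map $\Phi_0$ depends only on $z$, and
\[
L_0=M(z)+\|v\|^2-\nu\zeta^T\big(q_{x_r}I(z)+T_\ell\,q_\eta\zeta\big),
\]
where $M=\int Y^2$ and $I=\int X_r$. We write $\langle u\rangle=\min(1,|u|^2)$.

\emph{Step 2: coercivity.}
On an interval of constant mode and length $t\ge1$, put $\cW=\int(|X|^2+|\zeta|^2+|v|^2)$. We have
\[
|Y^{(r)}-f_d(0,0)|\le C\tau(|X|+|\zeta|+|v|).
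\]
Interpolation between $Y$ and $Y^{(r)}$ gives $\int|X|^2\le C(\int Y^2+t+\tau^2\cW)$. Next, integrate $Y^{(r)}$ against a bump function dilated to the interval, and use $f_d(0,0)\neq0$. This gives $t\le C(t^{-2r}+\tau^2)\cW$. Thus, for any $\epsilon>0$, $t\le\epsilon\cW+C_\epsilon$ once $\tau$ is small.

Also $-\zeta^Tq_\tau\ge\frac a2|\zeta|^2-C|X|^2$ and $|q_\tau|\le C(|X|+|\zeta|)$. Hence, for any fixed $E$, if $\nu$ is small and then $\tau$ and the vector $p'$ are small,
\begin{equation}\label{eq:coer}
\int\big(Y^2+|v|^2+(p'-\nu\zeta)^Tq_\tau-E\big)\ge k\cW-C .
\end{equation}
For an admissible cycle, with $\cW$ summed over both runs, Sobolev's inequality gives $|X|+|\Phi_\tau|+|\zeta|\le C\sqrt{1+\cW}$. So the left side of \eqref{eq:coer} over a cycle is bounded below and tends to infinity with $|w|$, uniformly in small $\tau$.

\emph{Step 3: the limit problem.}
Let $\ell^*=(\alpha_0,1-\alpha_0)/\beta(\alpha_0)$. Let $z^*=(X^*,\ell^*)$ be the periodic cycle at $\tau=0$ in which $Y$ has mean zero, and $w^*=(z^*,0,0)$. Then $I(z^*)=0$.

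Take a probability vector $\vartheta$ with $\vartheta^T\ell^*=1$. It is unique unless $\alpha_0=1/2$, and $\vartheta^T\ell\ge1$ for admissible cycles. Put $\bar E=\kappa E_r(\alpha_0)$, $\mu_0=2r\bar ET_{\ell^*}$, and
\[
\Lambda(z)=M(z)-\bar ET_\ell-\mu_0(\vartheta^T\ell-1).
\]

Consider a closed orbit of $\Phi_0$ with $N$ cycles and arbitrary positive run lengths. Its duty cycle is $\alpha_0$, so the mean of the $\ell_j$ is $s\ell^*$ for some $s>0$. Theorem \ref{th:ineq} for $\omega^{-2r}$ gives
\begin{multline*}
\sum\Lambda(z_j)\ge N\bar ET_{\ell^*}\big(s^{2r+1}-(2r+1)s+2r\big)\\
+kNs^{2r+1}\jit(d).
\end{multline*}
The polynomial is at least $2r(s-1)^2$. Treating $|s-1|\ge1/2$ and $|s-1|<1/2$ separately, we find $k_1>0$ with
\begin{equation}\label{eq:closed}
\sum\Lambda(z_j)\ge k_1\sum\langle\ell_j-\ell^*\rangle .
\end{equation}
By continuity this also holds when some runs have length zero.

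We need two ways of closing an orbit of $\Phi_0$. First, any two states in a bounded set can be joined in bounded time with at most $2r$ runs, by time-optimal bang-bang control of the integrator chain to and from the origin \cite{leemarkus}.

Second, let $\mathcal A=\partial_X\Phi_0(z^*)$ and $\mathcal B=\partial_\ell\Phi_0(z^*)$. The matrix $\mathcal A-\mathrm{Id}$ is nilpotent with range $\{X_r=0\}$, and
\begin{equation}\label{eq:last}
(\Phi_0-X)_r=\sqrt\kappa\big((1-\alpha_0)\ell^1-\alpha_0\ell^0\big).
\end{equation}
So $(\mathcal A,\mathcal B)$ is controllable. For small $\delta$, the implicit function theorem joins any two states within $\delta$ of $X^*$ by $r$ cycles within $C\delta$ of $z^*$.

By \eqref{eq:closed} with $N=1$, $z^*$ minimizes $\Lambda$ subject to $\Phi_0=X$. Hence there is a unique $p_0$ for which
\[
\tilde\Lambda=\Lambda+p_0^T(\Phi_0-X)
\]
vanishes at $z^*$ together with its gradient. By \eqref{eq:last}, a change of $\vartheta$ is absorbed in $p_0$, so $\tilde\Lambda$ does not depend on $\vartheta$.

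At $\ell=\ell^*$, $\Phi_0$ is affine in $X$ and $M$ is a strictly convex quadratic. Thus $\tilde\Lambda(X,\ell^*)\ge k|X-X^*|^2$. Taylor's formula on bounded sets, and Step 2 outside them, now give
\[
\tilde\Lambda(z)\ge k\big(\langle z-z^*\rangle+I(z)^2/T_\ell\big)-C\langle\ell-\ell^*\rangle
\]
for $z$ admissible or near $z^*$. The $\nu$-term in $L_0$ is at least $\frac12\nu aT_\ell|\zeta|^2-C\nu I^2/T_\ell$.

Set $\Gamma=(1-\epsilon_1)(\tilde\Lambda-k_1\langle\ell-\ell^*\rangle)$. Fix $\epsilon_1>0$ small, and then $\nu$ small. For $w$ admissible or near $w^*$, we obtain
\begin{equation}\label{eq:split}
L_0(w)-M(z)+\tilde\Lambda(z)\ge\Gamma(z)+k_2\langle w-w^*\rangle,
\end{equation}
with $k_2>0$. By \eqref{eq:closed}, $\sum\Gamma\ge0$ on every closed orbit of $\Phi_0$.

\emph{Step 4: the optimal cycle and a local storage function.}
The function $\Gamma$ vanishes to first order at $z^*$. Let $\Gamma_2$ be its quadratic part. By local closing, every finitely supported orbit of $(\mathcal A,\mathcal B)$ is tangent to a curve of closed orbits of $\Phi_0$. So $\sum\Gamma_2\ge0$ along it.

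Following \cite{willems}, let $S(\xi)$ be the infimum of $\sum\Gamma_2$ over linearized orbits from $\xi$ to $0$. It is finite by controllability. As a partial infimum of a quadratic form, it is a quadratic form, and $\Gamma_2+S(\xi^+)-S(\xi)\ge0$ for each linearized step $\xi\to\xi^+$. Define
\begin{align*}
G={}&L_\tau-ET_\ell-\mu(\vartheta^T\ell-1)+p^T(\Phi_\tau-X)+p'^T\Psi_\tau\\
&+S(\Phi_\tau-X^*)-S(X-X^*).
\end{align*}
At $(\tau,E,\mu,p,p')=(0,\bar E,\mu_0,p_0,0)$, \eqref{eq:split} shows that $G$ has a local minimum at $w^*$, with value $0$ and coercive Hessian.

We solve the following equations for $(w,E,\mu,p,p')$:
\[
G=0,\quad\nabla_wG=0,\quad(\vartheta^T\ell-1,\ \Phi_\tau-X,\ \Psi_\tau)=0 .
\]
At the base point, the first equation linearizes to $-T_{\ell^*}\,dE$. The last group has a surjective derivative in $w$: $q_\eta$ is invertible, $\mathcal A-\mathrm{Id}$ has range $\{X_r=0\}$, and $\vartheta^T\ell$ is linearly independent of \eqref{eq:last}. With the coercive Hessian, this makes the linearized system invertible. The implicit function theorem gives a solution $(w_\tau,\bar E_\tau,\mu_\tau,p_\tau,p'_\tau)$ within $O(\tau)$ of the base point, uniformly and continuously in $\vartheta$. In particular $\mu_\tau>0$.

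If $\alpha_0\neq1/2$, then $w_\tau$ is admissible. If $\alpha_0=1/2$, try $\vartheta=(1,0)$ and $\vartheta=(0,1)$. If neither gives an admissible cycle, then $\ell^1-\ell^0$ has opposite signs for the two choices, and some intermediate $\vartheta$ gives $\ell^1=\ell^0=1$. In all cases we obtain an admissible periodic PWM process, with shorter run $1$ and rescaled average cost $\bar E_\tau$.

Put $K_\tau=L_\tau-\bar E_\tau T_\ell+p_\tau'^T\Psi_\tau$ and $S_\tau(X)=p_\tau^T(X-X^*)+S(X-X^*)$. The function $G$ is uniformly convex on a ball $|w-w^*|\le\epsilon\le1$ that does not depend on $\tau$. For admissible $w$ in this ball,
\begin{equation}\label{eq:local}
K_\tau(w)\ge S_\tau(X)-S_\tau(\Phi_\tau(w))+k|w-w_\tau|^2 .
\end{equation}

\emph{Step 5: excursions.}
Every finite admissible orbit at $\tau=0$ satisfies
\begin{equation}\label{eq:seg}
\sum K_0(w_j)\ge k_2\sum\langle w_j-w^*\rangle-C_0 .
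\end{equation}
To see this, remove cycles from both ends as long as they have $K_0\ge k_2$. By Step 2, what remains has its endpoints in a fixed bounded set. Close it with bang-bang control to get $\sum\Gamma\ge-C$, and sum \eqref{eq:split}. If both original endpoints are within $\delta$ of $X^*$, local closing gives \eqref{eq:seg} with $C_0\delta$ in place of $C_0$, after enlarging $C_0$.

Choose $\delta<1$ so small that, for all small $\tau$,
\[
(C_0+1)\delta+2\sup_{|X-X^*|\le\delta}|S_\tau(X)|<\min(1,k_2\epsilon^2).
\]
Then choose an even $n$ with $k_2(n/2-1)\delta^2\ge C_0+2$.

For small $\tau$, both forms of \eqref{eq:seg} hold for $K_\tau$ on admissible orbits of $\Phi_\tau$ with at most $n$ cycles, up to an extra error $\delta$. Indeed, if some $|w_j|$ exceeds a large constant depending on $n$, this follows from Step 2. Otherwise the orbit is uniformly close to the orbit of $\Phi_0$ with the same initial $X$ and the same $\ell_j,\zeta_j,v_j$.

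Now cut any finite admissible orbit of $\Phi_\tau$ at every index with $|X_j-X^*|\le\delta$. On each piece between consecutive cuts,
\begin{equation}\label{eq:piece}
\sum K_\tau\ge S_\tau(X_{\rm start})-S_\tau(X_{\rm end}).
\end{equation}
There are three cases.
\begin{itemize}
\item If the piece stays in the $\epsilon$-ball, use \eqref{eq:local}.
\item If it leaves the ball and has at most $n$ cycles, its sum is at least $k_2\epsilon^2-(C_0+1)\delta$.
\item If it has more than $n$ cycles, divide it into blocks of $n/2$ to $n$ cycles. By the choice of $n$, each block has sum at least $1$.
\end{itemize}
Moreover, \eqref{eq:piece} is strict unless every cycle in the piece equals $w_\tau$. The two end pieces have sums at least $-C_0-1$. The same holds for an orbit with no cut, whose sum in fact grows linearly with its length. Hence $\sum K_\tau\ge-C$ on every finite admissible orbit.

\emph{Step 6: conclusion.}
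Up to any time, a process consists of complete cycles and at most three further intervals of constant mode. We discard the last interval if it is shorter than $1$, and use \eqref{eq:coer} on the others. The term $(\nu\zeta-p'_\tau)^Tq_\tau$ is the derivative of $\frac\nu{2\tau}|\zeta-p_\tau'/\nu|^2\ge0$. Therefore
\[
\int\big(Y^2+|v|^2-\bar E_\tau\big)\ge-C-\frac{\nu}{2\tau}\big|\zeta(0)-p'_\tau/\nu\big|^2 .
\]
So $J_\tau^*=\tau^{2r}\bar E_\tau$, which gives (ii). Undoing the scaling and using $p'_\tau=O(\tau)$ gives (iii).

The strictness in Step 5 shows that every other switching periodic process has a larger cost. So does a periodic process with constant mode, by \eqref{eq:coer} with $E=\bar E+1$. This proves (i).
\end{proof}

Inequality \eqref{eq:finite} also applies to a discounted criterion such as that of \cite{lal}. Start from a switching state of the optimal cycle, where $\eta=O(\tau^2)$, and use the discount rate $\lambda>0$. Integrating \eqref{eq:finite} against $\lambda e^{-\lambda T}$ shows that every admissible input costs at least $J^*_\tau(1/\lambda-C\tau)$. Staying on the cycle costs at most $J^*_\tau(1/\lambda+C\tau)$. From that state, no amount of planning improves on PWM by more than a fraction $O(\lambda\tau)$.

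\section{Examples}\label{sec:ex}
\subsection{Inverted pendulum with a two-level actuator}
Take the pendulum of \cite{lal}, with the unwrapped angle $y$ measured from the upright position and cost $y^2$. Let the voltage be $\pm2$\,V, the two outer levels of the one-trit quantizer used there, and omit the continuous input. This plant has the form \eqref{eq:non}, with $r=2$, $\alpha_0=1/2$, and $\sqrt\kappa\approx118\,\mathrm{rad/s^2}$.

The problem is invariant under $(y,d)\mapsto(-y,1-d)$. By uniqueness in Theorem \ref{th:non}, the optimal periodic input for small $\tau$ is therefore the square wave with half-period $\tau$. The least achievable root-mean-square angle is
\[
\sqrt{\kappa/480}\;\tau^2\,(1+O(\tau)),\qquad \sqrt{\kappa/480}\approx5.4\,\mathrm{rad/s^2}.
\]

\subsection{Ripple compensation by the continuous input}
Let $\dot x_1=d-\alpha_0+c$, $\ddot x_2=c$, and $\rho=x_1^2+x_2^2$. The continuous input can cancel the ripple in $x_1$, but doing so moves $x_2$. With $c=0$, the best periodic cost is $E_1(\alpha_0)\tau^2$. With $c$ free,
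\[
\Pi(\omega)=\min_\upsilon\Big(\frac{|1+\upsilon|^2}{\omega^2}+\frac{|\upsilon|^2}{\omega^4}\Big)=\frac1{\omega^2+\omega^4},
\]
and the minimizer $\upsilon=-\omega^2/(1+\omega^2)$ is bounded. Since $\Pi(0)=\infty$, Theorem \ref{th:lin} shows that PWM with duty cycle $\alpha_0$ is optimal for small $\tau$, with cost $E_2(\alpha_0)\tau^4(1+O(\tau^2))$. The continuous input thus lowers the loss from order $\tau^2$ to order $\tau^4$, and leaves the optimal mode signal unchanged.

\section{Conclusion}\label{sec:con}
For the two classes of two-mode plants considered, and for small dwell times, we identified the exact average-cost optimum and computed the loss caused by the constraint. The underlying equalization inequality holds at every duty cycle and switching frequency.

We did not estimate the threshold $\tau_0$, and we did not treat bounds on the continuous input or the exact optimum when switches are confined to a sampling grid. The case of three or more modes is also open, and PWM between the two nearest levels is not always its answer. For $y^{(r)}=d-\alpha_0$ with $d\in\{-1,0,1\}$ and $r\ge2$, formula \eqref{eq:Er} shows that the levels $\pm1$ do better than the levels $0,1$ when $\alpha_0>0$ is small.

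\begin{thebibliography}{99}
\bibitem{lal} I. Lal, C. Mor\u{a}rescu, J. Daafouz, and L. Bu\c{s}oniu, ``Near-optimal control of nonlinear systems with hybrid inputs and dwell-time constraints,'' arXiv preprint, May 2023.
\bibitem{sager} S. Sager, H. G. Bock, and M. Diehl, ``The integer approximation error in mixed-integer optimal control,'' \emph{Math. Program.}, 2012.
\bibitem{zeile} C. Zeile, N. Robuschi, and S. Sager, ``Mixed-integer optimal control under minimum dwell time constraints,'' \emph{Math. Program.}, 2021.
\bibitem{veliov} V. M. Veliov, ``On the relationship between continuous- and discrete-time control systems,'' \emph{Cent. Eur. J. Oper. Res.}, 2010.
\bibitem{albea} C. Albea Sanchez, G. Garcia, S. Hadjeras, W. P. M. H. Heemels, and L. Zaccarian, ``Practical stabilization of switched affine systems with dwell-time guarantees,'' \emph{IEEE Trans. Autom. Control}, 2019.
\bibitem{cinto} F. Cinto, A. J. Vallarella, H. Haimovich, and P. C. Pellanda, ``Practical stabilization of switched affine systems under dwell time: From polytopic to $p$-norm Lyapunov functions,'' arXiv:2609.37840, 2026.
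\bibitem{buja} G. S. Buja and G. B. Indri, ``Optimal pulsewidth modulation for feeding AC motors,'' \emph{IEEE Trans. Ind. Appl.}, 1977.
\bibitem{muller} S. M\"uller, ``Singular perturbations as a selection criterion for periodic minimizing sequences,'' \emph{Calc. Var. PDE}, 1993.
\bibitem{renwei} X. Ren and J. Wei, ``On energy minimizers of the diblock copolymer problem,'' \emph{Interfaces Free Bound.}, 2003.
\bibitem{franklieb} R. L. Frank and E. H. Lieb, ``Periodic energy minimizers for a one-dimensional liquid drop model,'' \emph{Lett. Math. Phys.}, 2019.
\bibitem{gll} A. Giuliani, J. L. Lebowitz, and E. H. Lieb, ``Periodic minimizers in 1D local mean field theory,'' \emph{Commun. Math. Phys.}, 2009.
\bibitem{daneri} S. Daneri and E. Runa, ``Exact periodic stripes for a local/nonlocal minimization problem with volume constraint,'' arXiv preprint, 2021.
\bibitem{cohn} H. Cohn and A. Kumar, ``Universally optimal distribution of points on spheres,'' \emph{J. Amer. Math. Soc.}, 2007.
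\bibitem{akhiezer} N. I. Akhiezer and M. G. Krein, \emph{Some Questions in the Theory of Moments}. AMS, 1962.
\bibitem{courtney} D. Courtney and D. Sarason, ``A mini-max problem for self-adjoint Toeplitz matrices,'' \emph{Math. Scand.}, 2012.
\bibitem{shapiro} J. H. Shapiro, ``The essential norm of a composition operator,'' \emph{Ann. of Math.}, 1987.
\bibitem{bittanti} S. Bittanti, G. Fronza, and G. Guardabassi, ``Periodic control: A frequency domain approach,'' \emph{IEEE Trans. Autom. Control}, 1973.
\bibitem{willems} J. C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Autom. Control}, 1971.
\bibitem{mullergrune} M. A. M\"uller and L. Gr\"une, ``Economic model predictive control without terminal constraints for optimal periodic behavior,'' \emph{Automatica}, 2016.
\bibitem{leemarkus} E. B. Lee and L. Markus, \emph{Foundations of Optimal Control Theory}. Wiley, 1967.
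\end{thebibliography}

\end{document}
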